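# Exact Capacity Regions of Delay-Constrained Input-Queued Switches: Exponential Lower Bounds for Random and Periodic Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear inequalities are needed to describe exactly the timely-throughput capacity region of an $N\times N$ input-queued switch, when auxiliary variables are allowed. Deng, Wong, Chen, Han and Hou showed that $O(N^2)$ suffice if every queue receives one packet at the start of every frame of $T$ slots. For other traffic they proposed a Markov decision process (MDP) formulation with exponentially many states and asked for an efficient alternative. We prove three unconditional lower bounds.

First, suppose that each queue receives its packet independently with probability $p\in(0,1)$. For every $T<N$, the region needs $2^{\Omega(\max\{N-T,\,N/\log N\})}$ inequalities, although feasibility-optimal scheduling still takes polynomial time. Second, for $T\le N/2$ and almost every joint law of the arrivals in a frame, the minimum number is $2^{\Theta(N^2)}$. Third, an explicit deterministic pattern with periods $1$ and $T\le N^2$ needs $2^{\Omega(N^2/\log N)}$ inequalities, against $2^{O(N^2)}$ for the MDP formulation. The bounds do not concern approximate descriptions.

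## I. Introduction

The capacity region of a switch tells a designer which throughput requirements can be met. Without deadlines, the region of an input-queued switch is given by one load constraint per port, and only the arrival rates matter [2]. With deadlines, packets expire, and the region depends on the arrival pattern.

Deng et al. [1] determined the region for the *frame-synchronized* pattern. Here every virtual output queue (VOQ) receives one packet at the start of each frame of $T$ slots, and the packet expires when the frame ends. The region is

$$\sum_i R_{i,j}\le 1,\qquad \sum_j R_{i,j}\le 1,\qquad 0\le R_{i,j}\le 1/T. \tag{1}$$

They also gave a polynomial-time feasibility-optimal policy, called $T$-MWM. For stochastic or non-synchronized traffic they pointed to the MDP approach of [3]. That approach has $2^{N^2}$ states even when each VOQ holds at most one packet, and they left an efficient extension open. Later work [4] gave sufficient conditions for zero loss under periodic traffic.

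Several related hardness results are known. Timetabling, which is bipartite scheduling with availability constraints, is NP-complete [5]. List edge coloring of $n$-vertex simple graphs has no $2^{o(n^2)}$-time algorithm under the Exponential Time Hypothesis (ETH) [6]. Closest to our random model, Gopalan, Nisan and Roughgarden [7] studied polytopes of expected allocations in auctions, including auctions with matching constraints. They ruled out efficiently recognizable linear descriptions unless the polynomial hierarchy collapses. All of these results restrict algorithms under complexity assumptions. They give no unconditional bound on the size of a linear description.

We study two questions:

- Does a polynomial-size description like (1) survive when the arrivals of a frame are random?
- Is the exponent $N^2$ of the MDP formulation necessary? The switch has only $2^{O(N\log N)}$ configurations, so one might hope for much less.

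**Table I. Number of inequalities in an exact description of the capacity region.**

| Traffic | Frame length | Lower bound | Upper bound |
|---|---|---|---|
| Deterministic frames [1] | any | – | $O(N^2)$ |
| Random frames, every law of full support (Sec. III) | $T<N$ | $2^{\Omega(\max\{N-T,\,N/\log N\})}$ | $2^{N^2+O(\log N)}$; $2^{2N+O(\log N)}$ if $T=N-1$ |
| Random frames, almost every law (Sec. IV) | $T\le N/2$ | $2^{N^2/32-O(N)}$ | $2^{N^2+O(\log N)}$ |
| An explicit periodic pattern (Sec. V) | some $T\le N^2$ | $2^{\Omega(N^2/\log N)}$ | $2^{N^2+O(N\log N)}$ |

Table I summarizes our answers, which come from three arguments.

- In Sec. III we show that random arrivals make the region *universal*. The independent set polytope of any graph with at most $(N-2)/6$ edges and no isolated vertices appears as a section of the region. This holds however close $p$ is to $1$.
- In Sec. IV we show that, with correlated arrivals, the region depends on $2^{\Omega(N^2)}$ independent parameters of the arrival law.
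- In Sec. V we use periodic flows to open and close ports at chosen slots. This lets $N$ ports encode any graph with up to a constant times $N^2$ edges.

We work in the framework of extended formulations [8], [9], and use the lower bounds of Rothvoß [10] and of Göös, Jain and Watson [11] as black boxes. Encoding many equations in one weight vector is a familiar device from subset-sum reductions [12]. Counting parameters by transcendence degree is the method of Fiorini, Rothvoß and Tiwary [13]. Storing one variable on each edge of a dense graph is also the idea behind [6]. Our contributions are the section lemma (Lemma 4) and the constructions inside the switch.

*Notation.* Let $[n]=\{1,\dots,n\}$. We identify VOQ$(i,j)$ with an edge of the complete bipartite graph on the ports, whose edge set is $\mathcal E=[N]\times[N]$. The indicator vector of $S\subseteq\mathcal E$ is $\chi_S$. For $x\in\mathbb R^{\mathcal E}$ and a port $v$, $x(v)$ is the sum of $x$ over the edges at $v$. A *section* of a polytope is its intersection with an affine subspace.

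## II. System Model and Problem Formulations

### A. System Model

**Input-Queued Switch.** Time is slotted. In each slot the switch selects a matching and delivers one unexpired packet from each selected nonempty VOQ. A policy may be randomized and may depend on the history.

A *$T$-matching* is an edge set with at most $T$ edges at every port. By König's edge-coloring theorem, the $T$-matchings are exactly the unions of $T$ disjoint matchings.

**Random Frame-Synchronized Traffic.** At the start of each frame, a set $H\subseteq\mathcal E$ is drawn from a law $\mu$, independently of the past. Each VOQ in $H$ receives one packet, which expires at the end of the frame. The model of [1] is the case $\mu(\mathcal E)=1$.

We say that $\mu$ has *full support* if $\mu(H)>0$ for all $H$. Independent Bernoulli arrivals with probabilities in $(0,1)$ have full support.

**Three-Type Periodic Traffic.** This traffic is deterministic, and each VOQ has one of the following types.

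- A *frame* VOQ receives a packet at the start of each frame, with deadline $T$ slots.
- A *saturated* VOQ receives a packet in every slot, with deadline one slot.
- A *pulse* VOQ receives a packet in one prescribed slot of each frame, with deadline one slot.

Each VOQ is thus specified by an offset, a period and a deadline, as in [3], and it holds at most one packet.

### B. Problem Formulations

The timely throughput of a VOQ is the limit inferior of its expected number of deliveries per slot. The capacity region $\mathcal R$ consists of the nonnegative rate matrices that some policy meets or exceeds. We use the per-frame region $\mathcal K=T\mathcal R$, written $\mathcal K_\mu$ for random traffic.

**Definition 1.** The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. The system may have arbitrary real coefficients and any number of equations and auxiliary variables.

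Both (1) and the MDP formulation in [1] are systems of this kind. Our problem is to bound $\operatorname{xc}(\mathcal K)=\operatorname{xc}(\mathcal R)$. Since equations are free,

$$\operatorname{xc}(Q)\le \operatorname{xc}(P)\quad\text{if $Q$ is an affine image of a section of $P$.} \tag{2}$$

Let $\mathrm{PM}(n)$ be the convex hull of the perfect matchings of the complete graph on $n$ vertices. Let $\mathrm{STAB}(\Gamma)$ be the convex hull of the independent sets of a graph $\Gamma$.

**Lemma 1** ([10], [11])**.**

(i) For even $n$, $\operatorname{xc}(\mathrm{PM}(n))\ge 2^{\Omega(n)}$.

(ii) For large $m$, there is an explicit graph $\Gamma$ with at most $m$ edges and no isolated vertices such that $\operatorname{xc}(\mathrm{STAB}(\Gamma))\ge 2^{\Omega(m/\log m)}$.

Part (ii) is [11, Theorem 1], whose graphs have bounded degree.

## III. A Lower Bound for Bernoulli Arrivals

We first record the form of the region and check that scheduling remains easy. Both facts are standard; see [14], [15]. For $H\subseteq\mathcal E$, let

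$$P(H)=\{x:\ 0\le x\le\chi_H,\ \ x(v)\le T\text{ for all ports }v\}.$$

By total unimodularity, the vertices of $P(H)$ are the $T$-matchings contained in $H$.

**Lemma 2.** We have

$$\mathcal K_\mu=\Big\{\sum_H\mu(H)\,x_H:\ x_H\in P(H)\text{ for all }H\Big\}. \tag{3}$$

In particular, $\operatorname{xc}(\mathcal K_\mu)\le(2N^2+2N)2^{N^2}$. Moreover, the polynomial-time policy $T$-MWM of [1], applied to the packets that arrive, achieves every $R\in\mathcal R$.

*Proof.* Call the right side of (3) $K$. It is convex and compact, and it is closed under decreasing coordinates toward zero. Under any policy, the expected delivery vector of a frame, conditioned on its arrival set $H$, lies in $P(H)$. Hence averages of expected delivery vectors lie in $K$. Passing to a convergent subsequence gives $\mathcal K_\mu\subseteq K$.

Conversely, let $TR\in K$. The policy keeps virtual queues, with $Q(0)=0$ and

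$$Q(f+1)=\max\{Q(f)-B(f),0\}+TR.$$

Here $B(f)$ is a $T$-matching of maximum $Q(f)$-weight among the arrivals of frame $f$. Therefore

$$\mathbb E[Q(f)\cdot B(f)\mid Q(f)]=\max_{x\in K}Q(f)\cdot x\ \ge\ Q(f)\cdot TR.$$

Squaring the update gives $\mathbb E\|Q(f+1)\|_2^2\le\mathbb E\|Q(f)\|_2^2+2N^2$. The shortfall of VOQ $e$ after $f$ frames is at most $Q_e(f)$, whose expectation is at most $N\sqrt{2f}$. Hence $R$ is achieved. ∎

The next lemma lets us use up the capacity of chosen ports.

**Lemma 3.** Let $U$ consist of $\ell$ inputs and $\ell$ outputs, where $\ell\le N/2$, and let $0\le s\le N-\ell$. There is a set $F$ of edges, each with exactly one end in $U$, that has degree $s$ at every port of $U$ and degree at most $s$ elsewhere.

*Proof.* Number the inputs in $U$ by $1,\dots,\ell$, and the outputs outside $U$ by the residues modulo $N-\ell$. Join input $k$ to outputs $k+1,\dots,k+s$. Since $\ell\le N-\ell$, each of these outputs gets at most $s$ edges. Treat the outputs in $U$ symmetrically. ∎

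**Definition 2.** A vector $z\in\mathbb R^{\mathcal E}$ is *balanced* if $z(v)=0$ at every port. A *signed cycle* is a balanced vector in $\{0,\pm1\}^{\mathcal E}$ whose support is a simple cycle.

Each summand $P(H)$ in (3) has a short description. The difficulty arises because different summands contribute different cycles as directions at the same point of $\mathcal K_\mu$. The following lemma controls exactly which cycles appear.

**Lemma 4.** Let $1\le T<N$, and let $\mu$ have full support. Let $g\in G\subseteq\mathcal E$, and let $L$ be a linear space of balanced vectors supported on $G$. Let $Z$ be the set of signed cycles $z\in L$ with $z_g=1$. Suppose that $Z\ne\emptyset$ and that

(a) every signed cycle in $L$ passes through $g$;

(b) every cycle in $Z$ has $\ell\le N/2$ inputs, and either it has no chord in $G$ or $T-1\le N-\ell$.

Then a section of $\mathcal K_\mu$ is a translate of $\delta\operatorname{conv}(Z)$, where $\delta=\min_H\mu(H)$.

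*Proof.* **Step 1: choosing weights.** Let $w^0$ equal $1$ on $G$ and $2$ elsewhere. The entries of a balanced vector sum to zero, so $w^0\in L^\perp$. For each $y\in\{0,\pm1\}^{\mathcal E}\setminus L$, the vectors of $L^\perp$ orthogonal to $y$ form a proper subspace of $L^\perp$. Avoiding these finitely many subspaces, choose $w\in L^\perp$ such that $\|w-w^0\|_1<1/2$ and

$$w\cdot y=0\iff y\in L\qquad\text{for all }y\in\{0,\pm1\}^{\mathcal E}. \tag{4}$$

Let $P^w(H)$ and $\mathcal K^w$ be the faces of $P(H)$ and $\mathcal K_\mu$ that maximize $w$. By (3),

$$\mathcal K^w=\sum_H\mu(H)P^w(H).$$

For each $H$, choose a $T$-matching $M_H$ in $P^w(H)$ with the smallest $g$-coordinate. Put $\bar x=\sum_H\mu(H)\chi_{M_H}$.

**Step 2: only cycles in $Z$ occur.** Fix $H$, write $M=M_H$, and let $M'$ be another $T$-matching in $P^w(H)$. Direct the edges of $M'\setminus M$ from inputs to outputs, and those of $M\setminus M'$ the other way. Decompose this digraph into arc-disjoint simple directed cycles and paths, where each path runs from a port with excess out-degree to a port with excess in-degree. Let $y_1,\dots,y_q$ be the restrictions of $\chi_{M'}-\chi_M$ to these pieces.

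Adding $y_k$ to $\chi_M$ changes degrees only at the ends of a path. It raises a degree, by one, only at a port where $M'$ has larger degree than $M$. Hence $\chi_M+y_k$ is a $T$-matching in $H$, and so $w\cdot y_k\le0$. These numbers sum to zero, so all of them vanish. By (4), $y_k\in L$.

A path is not balanced, so $y_k$ is a signed cycle. By (a), it passes through $g$. Since $\chi_M+y_k\in P^w(H)$, the choice of $M$ forces $(y_k)_g=1$. Thus $y_k\in Z$. Taking convex combinations and summing over $H$, we obtain

$$\mathcal K^w\subseteq\bar x+\operatorname{cone}(Z). \tag{5}$$

**Step 3: every cycle in $Z$ occurs.** Let $z=\chi_{C^+}-\chi_{C^-}\in Z$. Let $U$ be the set of $2\ell$ ports on its cycle $C=C^+\cup C^-$. Take $F$ from Lemma 3 with $s=\min\{T-1,N-\ell\}$, and put $t=T-1-s$. Since $T\le N-1$ and $\ell\ge2$, we have $0\le t\le\ell-2$.

The complement of $C$ in the complete bipartite graph on $U$ is $(\ell-2)$-regular. It therefore has a $t$-regular spanning subgraph $F'$. By (b), $F'\cap G=\emptyset$: either $t=0$, or no chord of $C$ lies in $G$.

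Let $H=C\cup F\cup F'$. Ports in $U$ have degree $T+1$ in $H$, and all other ports have degree below $T$. Hence, for $D\subseteq H$, the set $H\setminus D$ is a $T$-matching exactly when $D$ covers $U$.

Such a cover has at least $\ell$ edges. Its $w^0$-weight equals $\ell$ only if it is a perfect matching of $U$ contained in $G$, which means that $D=C^+$ or $D=C^-$. All other covers have $w^0$-weight at least $\ell+1$. Since $\|w-w^0\|_1<1/2$ and $w\cdot z=0$, the covers of minimum $w$-weight are exactly $C^+$ and $C^-$.

As $g\in C^+$, we have $M_H=H\setminus C^+$, and $P^w(H)$ is the segment from $\chi_{M_H}$ to $\chi_{M_H}+z$. Since $\mu(H)\ge\delta$, it follows that $\bar x+\delta z\in\mathcal K^w$.

**Step 4: the section.** Every $z\in Z$ has $z_g=1$. Thus (5), Step 3 and convexity give

$$\{x\in\mathcal K_\mu:\ w\cdot x=w\cdot\bar x,\ \ x_g=\bar x_g+\delta\}=\bar x+\delta\operatorname{conv}(Z).\qquad∎$$

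We can now prove the first lower bound.

**Theorem 1.** Let $1\le T<N$, and let $\mu$ have full support.

(i) Let $m\ge2$ and $2m+2\le N$. Let $A$ be a matrix with $m$ columns, none of them zero. If the polytope $\operatorname{conv}\{y\in\{0,1\}^m:Ay=b\}$ is nonempty, it is affinely isomorphic to a section of $\mathcal K_\mu$.

(ii) For even $n$ with $2\le n\le(N-T)/4$, the polytope $\mathrm{PM}(n)$ is affinely isomorphic to a section of $\mathcal K_\mu$.

(iii) There are absolute constants $c>0$ and $N_0$ such that, for $N\ge N_0$,

$$\operatorname{xc}(\mathcal K_\mu)\ge2^{\,c\max\{N-T,\ N/\log N\}}.$$

*Proof.* (i) Choose inputs $I_0,\dots,I_m$, an output $O_*$, and outputs $O_k^0,O_k^1$ for $k\in[m]$. In $G$, join each of $O_k^0$ and $O_k^1$ to both $I_{k-1}$ and $I_k$. Join $O_*$ to $I_0$ and $I_m$, and let $g=(I_0,O_*)$.

Write $y_k(z)$ for the value of $z$ on $(I_k,O_k^1)$. Let $L$ consist of the balanced vectors on $G$ that satisfy

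$$A\,y(z)=z_g\,b.$$

The simple cycles of $G$ are the $m$ four-cycles $I_{k-1}O_k^0I_kO_k^1$ and $2^m$ long cycles through $g$. A signed four-cycle has $z_g=0$, and its $y(z)$ is plus or minus a unit vector. It is not in $L$, because $A$ has no zero column. So (a) holds.

A long cycle has $m+1\le N/2$ inputs. It has no chord in $G$, because each of its outputs has degree two in $G$. So (b) holds.

For a signed long cycle with $z_g=1$, we have $y_k(z)=1$ if it uses $O_k^1$, and $y_k(z)=0$ otherwise. Moreover, $z$ is an affine function of $y(z)$. Thus $\operatorname{conv}(Z)$ is affinely isomorphic to the given polytope, and Lemma 4 applies.

(ii) Choose inputs $I_i,I_i'$ and outputs $O_i,O_i'$, with indices modulo $n$. Let $G$ contain the edges $(I_i,O_j)$ and $(I_j',O_i')$ for $i\ne j$, together with the $2n$ *links* $(I_j',O_j)$ and $(I_{i+1},O_i')$. Let $g$ be any link. Let $L$ consist of the balanced vectors on $G$ that are constant on the links and satisfy

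$$z_{(I_i,O_j)}=z_{(I_j,O_i)}=z_{(I_j',O_i')}\qquad(i\ne j). \tag{6}$$

A signed cycle in $L$ that avoids $g$ avoids all links. It then uses only primed ports or only unprimed ports, and (6) forces it to vanish. This proves (a).

Now let $z\in Z$. Each of the $4n$ ports lies on exactly one link, of value $1$, and hence on exactly one further cycle edge, of value $-1$. By (6), the matrix $(-z_{(I_i,O_j)})$ is a symmetric permutation matrix with zero diagonal. It is therefore a perfect matching on $n$ vertices, and it determines $z$ affinely.

Conversely, a perfect matching with partner map $\pi$ gives the closed walk

$$\cdots\to I_i\to O_{\pi(i)}\to I'_{\pi(i)}\to O'_i\to I_{i+1}\to\cdots.$$

This walk visits each of the $4n$ ports once and yields an element of $Z$. So $\operatorname{conv}(Z)$ is affinely isomorphic to $\mathrm{PM}(n)$. Finally, $\ell=2n$ satisfies $\ell\le N/2$ and $T-1\le N-\ell$. Thus (b) holds, and Lemma 4 applies.

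(iii) Take $\Gamma$ from Lemma 1(ii) with at most $(N-2)/6$ edges. Introduce a binary variable for each vertex and each edge, and impose $y_u+y_v+y_{uv}=1$ for every edge $uv$. This system has at most $(N-2)/2$ variables and no zero column. The convex hull of its solutions is affinely isomorphic to $\mathrm{STAB}(\Gamma)$. By (i) and (2), we get the bound $2^{\Omega(N/\log N)}$.

If $N-T\ge N/\log N$, apply (ii) with the largest admissible $n$. Lemma 1(i) then gives $2^{\Omega(N-T)}$. ∎

### A. Comparison with Deterministic Arrivals

For independent arrivals with probability $p$, the region has $O(N^2)$ facets at $p=1$. For every $p\in(0,1)$ and $T\le N/2$, it needs $2^{\Omega(N)}$ inequalities, with a constant independent of $p$. Thus the scheduling policy of [1] extends to Bernoulli arrivals, while the short description does not.

Sections also preserve semidefinite formulations. Hence Theorem 1(ii) transfers the exponential semidefinite lower bound for $\mathrm{PM}(n)$ announced in [16] to the switch, with exponent $\Omega(N-T)$.

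### B. The Special Cases $T\ge N-1$

If $T\ge N$, every packet can be delivered and $\mathcal K_\mu$ is a box. The hypothesis $T<N$ is therefore necessary.

If $T=N-1$, only the ports of degree $N$ in $H$ impose a constraint. So $P(H)$ is the sum of a box and a polytope that depends only on the set of these ports. Grouping the terms of (3) by this set gives

$$\operatorname{xc}(\mathcal K_\mu)\le(4^N+1)(2N^2+2N).$$

At $T=N-1$, the exponent in Theorem 1(iii) is thus optimal up to a factor $O(\log N)$.

## IV. A Quadratic Exponent for Correlated Arrivals

We now show that the exponent in the upper bound of Lemma 2 has the right order for almost all arrival laws.

**Theorem 2.** Let $N\ge8$, $1\le T\le N/2$ and $k=\lfloor N/4\rfloor$. For Lebesgue-almost every law $\mu$ on the subsets of $\mathcal E$,

$$\operatorname{xc}(\mathcal K_\mu)\ge2^{k^2/2}-N^2-1.$$

For such laws, $\operatorname{xc}(\mathcal K_\mu)=2^{\Theta(N^2)}$.

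*Proof.* **Step 1: test weights.** Choose disjoint input sets $X,X'$ and disjoint output sets $Y,Y'$, with $|X|=|Y|=k$ and $|X'|=|Y'|=k-1$. Let $U$ be their union, and take $F$ from Lemma 3 with $s=T-1$. Put $F_0=(X\times Y')\cup(X'\times Y)$. For $A,B\subseteq X\times Y$, define

$$w_A=2\chi_F+\chi_{F_0}+\chi_A,\qquad H_B=F\cup F_0\cup B.$$

We claim that

$$\max_{x\in P(H_B)}w_A\cdot x=2|F|+2k-2+\mathbf 1[A\cap B\ne\emptyset]. \tag{7}$$

An optimal $T$-matching contains $F$. Indeed, a missing edge of $F$ has spare capacity at its end outside $U$. It can be added after removing at most one edge, of weight at most $1$, at its end in $U$. This increases the weight.

The rest of the $T$-matching is an ordinary matching on $U$. Its best weight is the matching number of $F_0\cup(A\cap B)$. The graph $F_0$ has matching number $2k-2$. Adding any edge of $X\times Y$ creates a perfect matching of $U$, of size $2k-1$. This proves (7).

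**Step 2: many independent values.** Let $h_A=\max_{x\in\mathcal K_\mu}w_A\cdot x$. By (3), $h_A-h_\emptyset$ is an integer linear form in the numbers $\mu(H)$, $H\ne\emptyset$. By (7), its coefficient at $\mu(H_B)$ is

$$\mathbf 1[A\cap B\ne\emptyset]=\sum_{S\ne\emptyset}\mathbf 1[S\subseteq A]\,(-1)^{|S|+1}\,\mathbf 1[S\subseteq B].$$

Indexed by nonempty $A$ and $B$, this matrix has the form $WDW^{\mathsf T}$, with $W$ unitriangular and $D$ diagonal and invertible. So the $2^{k^2}-1$ forms $h_A-h_\emptyset$ are linearly independent.

For almost every $\mu$, the numbers $\mu(H)$, $H\ne\emptyset$, are algebraically independent over $\mathbb Q$. Our forms extend to an invertible rational change of variables. Hence their values are algebraically independent too.

**Step 3: counting parameters.** Here we follow [13]. Let $d=N^2$ and $r=\operatorname{xc}(\mathcal K_\mu)$. Introduce a slack variable for each inequality and eliminate the other auxiliary variables. This gives

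$$\mathcal K_\mu=\{x:\ (x,y)\in\Lambda\text{ for some }y\in\mathbb R^r_{\ge0}\},$$

where $\Lambda\subseteq\mathbb R^{d+r}$ is an affine subspace. It is defined by at most $d+r$ equations, with at most $(d+r)(d+r+1)$ coefficients in total.

Let $\mathbb F$ be the field generated by these coefficients. Each $h_A$ is the optimal value of a linear program with data in $\mathbb F$, so $h_A\in\mathbb F$. Comparing transcendence degrees gives

$$2^{k^2}-1\le(d+r)(d+r+1)\le(d+r+1)^2-1.$$

This proves the lower bound, and Lemma 2 gives the upper bound. ∎

**Remarks.** The laws that violate the bound form a semialgebraic set of measure zero, which is nowhere dense. So the bound also holds for a dense set of rational laws, including laws arbitrarily close to the pattern of [1]. However, such laws may have exponentially long descriptions. The next section treats traffic with a short description.

## V. A Nearly Quadratic Exponent for Periodic Traffic

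Under three-type periodic traffic, no packet outlives its frame. By the averaging argument of Lemma 2 and by time sharing, $\mathcal K$ is the convex hull of the delivery-count vectors of one-frame schedules.

Such a schedule is a path through states of the form (slot, set of nonempty VOQs). Unit flows on this state graph give the MDP formulation, so

$$\operatorname{xc}(\mathcal K)\le T\,2^{N^2}(N+1)^N. \tag{8}$$

**Theorem 3.** Let $\Gamma$ have $m\ge1$ edges and no isolated vertices. Let $n$ be an integer with $n^2\ge2m$ and $N\ge16n$. One can construct in polynomial time a three-type pattern with $T\le11m$ such that $\mathrm{STAB}(\Gamma)$ is a coordinate projection of a face of $\mathcal K$.

Consequently, for large $N$ there is an explicit three-type pattern with $T\le N^2$ and

$$2^{\Omega(N^2/\log N)}\le\operatorname{xc}(\mathcal K)\le2^{N^2+O(N\log N)}.$$

*Proof.* We first encode $\Gamma$ in a *core* of $2n$ inputs (rows) and $6n$ outputs (columns), assuming that ports can be closed at will. We specify a set $S$ of cells and, for each slot $t$, open rows $X_t$ and open columns $Y_t$. A *core schedule* serves a matching in $S\cap(X_t\times Y_t)$ in slot $t$, and serves each cell at most once. The slots constructed below may be placed in any order.

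**Step 1: choice slots.** Give the $2m$ incidences $(v,e)$ of $\Gamma$ distinct labels $(i,j)\in[n]^2$. For each incidence, put three *terminals* into $S$:

$$b_{v,e}=(i,j),\qquad a_{v,e}=(i,n+j),\qquad c_{v,e}=(n+i,j).$$

Create a *choice slot* with open rows $\{i,n+i\}$ and open columns $\{j,n+j\}$. The fourth corner $(n+i,n+j)$ will not belong to $S$. This slot can serve $b_{v,e}$ alone, or any subset of $\{a_{v,e},c_{v,e}\}$.

**Step 2: wires.** We join pairs of terminals by *wires*.

- For each edge $e=uv$, join $a_{u,e}$ to $a_{v,e}$.
- For each vertex $v$ with edges $e_1,\dots,e_d$, join $c_{v,e_k}$ to $b_{v,e_{k+1}}$ for all $k<d$.

There are at most $3m$ wires, and each terminal is on at most one. The terminals on no wire are $\rho_v:=b_{v,e_1}$ and $c_{v,e_d}$. We call them *optional*. All other cells of $S$, including those added next, are *mandatory*.

Consider a wire between $p=(i,j)$ and $q=(i',j')$. If $i=i'$, create one slot whose open rectangle is $\{p,q\}$. Otherwise, choose a column $\alpha\in\{2n+1,\dots,6n\}$ and add the cells $p'=(i,\alpha)$ and $q'=(i',\alpha)$ to $S$. Then create three slots whose open rectangles are

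$$\{p,p'\},\qquad\{p',q'\},\qquad\{q',q\}.$$

A row contains at most $2n$ terminals, so a wire shares a row with at most $4n-2$ others. We can therefore choose the columns $\alpha$ greedily so that wires sharing a row get different columns. All added cells are then distinct.

Each wire slot serves at most one cell, and $p',q'$ are available in no other slots. So a wire that serves its added cells can serve at most one of its terminals. Either terminal, or neither, can be chosen. The total number of slots is $T\le2m+9m$.

**Step 3: the core encodes independent sets.** Consider a core schedule that serves all mandatory cells, and suppose that it serves $\rho_v$. This can only happen in the choice slot of $\rho_v$.

Whenever $b_{v,e_k}$ is served in its choice slot, $a_{v,e_k}$ must be served by its wire. If $k<d$, so must $c_{v,e_k}$, and this forces $b_{v,e_{k+1}}$ into its choice slot. By induction, every $a_{v,e}$ is served by its wire. A wire cannot serve both of its terminals, so $\{v:\rho_v\text{ is served}\}$ is independent.

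Conversely, let $J$ be independent.

- For $v\in J$, serve the cells $b_{v,e}$ in their choice slots, and the mandatory cells $a_{v,e},c_{v,e}$ by their wires.
- For $v\notin J$, serve the cells $a_{v,e},c_{v,e}$ in their choice slots, and the mandatory cells $b_{v,e}$ by their wires.

Each wire serves at most one terminal, so its added cells can be served too. Exactly the $\rho_v$ with $v\in J$ are served.

**Step 4: closing ports with periodic flows.** Every row or column contains at most $4n$ cells of $S$, and each cell is available in at most two slots. Whenever a row or column is open, it contains an available cell. Thus each core port is open in at most $8n$ slots. Also, each slot opens at most two rows and two columns.

Give each core input $i$ a new *gate* output $i^*$, and make VOQ$(i,i^*)$ saturated. The pairs $(i,t)$ with $i\in X_t$ form a bipartite graph of maximum degree at most $8n$. Take a proper edge coloring $\kappa$ of this graph with $8n$ colors, and create one new input for each color. For $i\in X_t$, make VOQ$(\kappa(i,t),i^*)$ a pulse VOQ for slot $t$. These VOQs are distinct, and pulses of the same slot use distinct ports.

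Treat the core outputs symmetrically, with $6n$ gate inputs and $8n$ further outputs. In total we use $16n$ inputs and $16n$ outputs. All remaining VOQs, including those in $S$, have frame type.

Consider the face of $\mathcal K$ on which

- $x_e=0$ for every frame VOQ outside $S$;
- $x_e=1$ for every mandatory cell;
- $x(v)=T$ for every gate port $v$.

Each condition makes a valid inequality tight. So the face is the convex hull of the schedules that satisfy all three.

In such a schedule, gate $i^*$ is busy in every slot. If $i\notin X_t$, no pulse for $i^*$ is present in slot $t$, so the gate occupies input $i$. The same holds for closed columns. Thus the deliveries from $S$ form a core schedule.

Conversely, any core schedule that serves the mandatory cells extends to a schedule on this face. In slot $t$, also serve the pulses of that slot and the saturated VOQs of the closed core ports. Together these deliveries form a matching.

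By Step 3, the projection of the face onto the coordinates $\rho_v$ is $\mathrm{STAB}(\Gamma)$. For the last statement, take $n=\lfloor N/16\rfloor$ and a graph from Lemma 1(ii) with at most $n^2/2$ edges, and apply (2) and (8). ∎

The construction also limits algorithms for network utility maximization, the third problem posed in [1].

**Corollary 1.** Unless ETH fails, no algorithm computes the maximum of a linear utility over $\mathcal R$ in time $2^{o(N^2)}$. This holds even for three-type patterns with $T\le N^2$ and nonnegative integer weights at most $N^2$.

*Proof.* Use the construction with $n=\lceil\sqrt{2m}\rceil$ and $N=16n$. Give weight $W=|V(\Gamma)|+1$ to the mandatory, saturated and pulse VOQs. Give weight $1$ to each $\rho_v$, and weight $0$ to the rest.

Let $\Phi$ be the number of mandatory cells plus $T$ times the number of gates. A schedule makes at most $\Phi$ deliveries of weight $W$. If it makes exactly $\Phi$, then discarding its deliveries of weight zero puts it on the face above. If it makes fewer, its total weight is below $W\Phi$.

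So the best weight per frame is $W\Phi$ plus the independence number of $\Gamma$. Under ETH, that number cannot be computed in time $2^{o(m)}$ [17, Ch. 14], and here $N^2=O(m)$. ∎

**Remarks.** Dynamic programming on the state graph solves the problem of Corollary 1 in time $2^{O(N^2)}$, so that exponent has the right order.

The factor $\log N$ in Theorems 1 and 3 comes only from Lemma 1(ii). Graphs with at most $m$ edges and $\operatorname{xc}(\mathrm{STAB})=2^{\Omega(m)}$, for all large $m$, remove it with no change to our proofs. Such graphs are the subject of the sparse graph conjecture of [18]. See [19] for recent work on it, which we do not rely on.

## VI. Conclusion

The polynomial-size description of [1] does not extend to Bernoulli arrivals for any frame length below $N$, even though the scheduling policy of [1] does. The exponent $N^2$ of the MDP formulation is optimal up to a constant factor for almost all correlated arrival laws when $T\le N/2$. It is optimal up to a logarithmic factor for an explicit deterministic periodic pattern.

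Two questions remain open here. For independent Bernoulli arrivals and $T\le N/2$, we have only placed the exponent between $\Omega(N)$ and $O(N^2)$. Also, the sections in Theorem 1 are exponentially small, so our arguments do not rule out short descriptions that approximate the region to a fixed accuracy.
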